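# On the Price of the Endogenous Threshold in Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize Conditional Value-at-Risk (CVaR), one must learn a quantile of the loss together with the decision. Under a quantile margin condition, Mulumudi, Manupriya, Aminian and Raj bound the effect of this threshold on the empirical objective by a second-order Bahadur–Kiefer remainder. We show that its effect on decisions can be polynomially larger, and we determine it. Consider strongly convex losses whose gradients have $q$ moments and whose quantile functions have regularity $s$ at the threshold. A learner that is told the optimal threshold attains the mean-risk rate $n^{-\min\{1,2-2/q\}}$. Without this information, the minimax excess risk contains the additional term
$$n^{-(sq+1)/(sq+2)}$$
whenever $s\ge 1-2/q$. With finite variance and a loss density bounded above and below near the threshold, the optimal rate is therefore $n^{-3/4}$, already in dimension one. No finite number of moments and derivatives restores $n^{-1}$. The matching upper bound is dimension-free, has no factor $\log n$, and adapts to $q$ and $s$. We also find the exact order of the uniform Bahadur–Kiefer remainder, with a lower bound for every estimator.

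## 1 Introduction

CVaR averages the worst $\alpha$-fraction of losses. If the boundary of this tail, the Value-at-Risk (VaR), were known, CVaR minimization would be an ordinary expected-loss problem. In fact the boundary depends on both the decision and the unknown distribution.

Mulumudi et al. [1] identify this *endogenous threshold* as the distinctive difficulty of heavy-tailed CVaR learning. They give excess risk bounds of order $n^{-\lambda/(1+\lambda)}$ under a $(1+\lambda)$-th moment. Under a quantile margin of exponent $\kappa$, they also give an expansion whose threshold-driven remainder is $n^{-(\kappa+1)/(2\kappa)}$, up to logarithms. These results leave open what the threshold must cost. The expansion is an upper bound for one estimator, and the instances in their minimax lower bound have threshold zero, so that CVaR is a rescaled mean.

To isolate the cost, we ask how far strong convexity improves the rate. For mean risk it doubles the exponent. The expansion suggests that CVaR should behave likewise when $\kappa=1$, since the remainder is then of order $1/n$. We prove that it does not.

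**Contributions:**

- **A lower bound caused by the threshold (Section 3.1).** In a fixed one-dimensional problem, every learner pays $n^{-(sq+1)/(sq+2)}$ when $s\ge1-2/q$. For $s=1/\kappa$, the instances satisfy the two-sided margin condition of [1] at every hypothesis.
- **A matching adaptive estimator (Sections 3.2 and 3.3).** One estimator attains the minimax rate for all $q>1$ and $s\ge0$. The extra term disappears when the optimal threshold is revealed.
- **The optimal Bahadur–Kiefer remainder (Section 4).** We sharpen the remainder in [1] and show that no estimator improves it further.

### 1.1 Related Work

For convex CVaR problems, rates of order $n^{-1/2}$ appear in [3, 4] and, under heavy tails, in [5]. Levy et al. [4] prove near-optimality for bounded Lipschitz losses. They also show that the bias of empirical CVaR falls to $O(1/n)$ when the quantile function is Lipschitz. Our lower bound shows that regular quantiles do not yield that rate for decisions. Kalogerias [6] analyzes stochastic gradient descent for CVaR under Polyak–Łojasiewicz conditions. The heavy-tailed, strongly convex rate for mean risk is known [9].

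Two other slowdowns are related. Zhang and Lan [7] show that strong convexity does not give fast rates for general nonsmooth compositions of expectations. Besbes and Rieger [8] obtain an $n^{-1/4}$ minimax rate for a newsvendor whose training randomness is placed inside the CVaR. Both objectives differ from the usual excess CVaR studied here. To our knowledge, the minimax rate under a quantile margin or quantile smoothness has not been determined before.

We use replace-one stability [10, 11], median-of-means comparisons [12], validation of independently trained candidates as in [5], classical bump and testing arguments [13], and relative approximations [14, 15]. No theorem of [1] is used in our proofs.

## 2 Background and Problem Formulation

### 2.1 Conditional Value-at-Risk

For an integrable variable $Y$, let $\mathrm{VaR}_a(Y)=\inf\{y:\mathbb P(Y>y)\le a\}$. We use the standard representations [2]
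$$\mathrm{CVaR}_a(Y)=\frac1a\int_0^a\mathrm{VaR}_x(Y)\,dx=\min_\theta\Big\{\theta+\frac1a\mathbb E(Y-\theta)_+\Big\}.$$

### 2.2 Setup, Notation and Assumptions

We observe $n$ independent copies of $Z\sim P$. Throughout, $\alpha\in(0,1/4]$ and $\delta\in(0,1/8]$. The loss is $\ell(h,z)=f_h(z)+\frac\mu2\|h\|^2$, and
$$\Phi(h,\theta)=\frac\mu2\|h\|^2+\theta+\frac1\alpha P(f_h-\theta)_+,\qquad R(h)=\min_\theta\Phi(h,\theta)=\mathrm{CVaR}_\alpha(\ell(h,Z)).$$
Hats on $\Phi$ and $R$ denote empirical versions. The quantiles near the threshold are
$$V_h(u)=\mathrm{VaR}_{\alpha(1+u)}(f_h(Z)).$$

**Assumption 2.1 (Curvature and gradient moments).** The set $\mathcal H$ is a nonempty closed convex subset of a Euclidean space, and $\mu>0$. Each $f_h$ is integrable. The map $h\mapsto f_h(z)$ is convex and $L(z)$-Lipschitz, with $\|L\|_{L^q(P)}\le G$ for some $q\in(1,\infty)$.

**Assumption 2.2 (Quantile regularity of order $s\ge0$).** There is $W>0$ such that, for every $h$, some polynomial $T_h$ of degree at most $\max\{\lceil s\rceil-1,0\}$ satisfies
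$$|V_h(u)-T_h(u)|\le W|u|^s\qquad(|u|\le1/2).$$
Here $|u|^0=1$. For $0<s\le1$, we call the regularity *two-sided* if also $|V_h(u)-V_h(0)|\ge c_sW|u|^s$.

The case $s=0$ follows from a loss moment bound. The case $s=1/\kappa$ is the quantile margin of [1], and $s>1$ covers smooth positive densities (Appendix A).

Under Assumption 2.1, $R$ has a unique minimizer $h^*$, and
$$R(h)-R(h^*)\ge\tfrac\mu2\|h-h^*\|^2.\tag{1}$$
Put $\theta^*=V_{h^*}(0)$ and
$$t=\frac{\log(1/\delta)}{\alpha n},\quad p=\min\{q,2\},\quad\Gamma=\frac{G^2}{\mu\alpha^{2/q}},\quad r_0=\Gamma t^{2-2/p},\quad r=\alpha^{2/q-2/p}r_0.$$
Thus $r=r_0$ when $q\le2$. The price of the threshold will be
$$\Pi=\max_{\sqrt t\le v\le1}\ \min\big\{\Gamma t\,v^{-2/q},\ W\sqrt t\,v^{s}\big\}.$$
Constants $c,C$ are universal, and $c_s,C_s$ depend only on $s$.

## 3 The Threshold and CVaR Decisions

### 3.1 Lower Bounds

Our hard problem is an inventory loss with a fixed cost, a unit cost and a shortage penalty:
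$$\mathcal H=[0,\infty),\qquad f_h(z)=z_1+z_2h+z_3(z_4-h)_+,\qquad z\in\mathbb R_+^4.\tag{2}$$

**Theorem 3.1 (Minimax lower bound).** Let $t\le1/4$. For every possibly randomized learner for (2), there is a distribution satisfying Assumptions 2.1 and 2.2 under which, with probability greater than $\delta$,
$$R(\hat h)-R(h^*)\ \ge\ \tfrac\mu2|\hat h-h^*|^2\ \ge\ c_s(r_0+\Pi).$$
For $0<s\le1$, the regularity is two-sided. The lower bound $c\,r_0$ also holds for learners that are told $\theta^*$.

**Discussion.** A sample determines the mass of the tail only up to relative error $\sqrt t$. We place a group of mass about $\alpha v$ across the threshold and give it gradients of size $A$. The uncertain part of this group moves the optimizer by $A\sqrt t/\mu$, at a cost of $A^2t/\mu$. The moment condition requires $A\lesssim G(\alpha v)^{-1/q}$. Quantile regularity limits how far the group's losses can move, which requires $A^2\sqrt t/\mu\lesssim Wv^s$. These constraints give the two terms in $\Pi$.

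For the margin $\kappa=1$, neither the kink nor the constraint in (2) is needed.

**Proposition 3.2 (Unconstrained affine losses).** Fix $\alpha,\delta,q$. Let $\mathcal H=\mathbb R$, $\mu=1$ and $f_h(z)=z_1+z_2h$ with $z\in\mathbb R^2$. For all large $n$ and every learner, there is a distribution under which the excess risk is at least $c\,t^{(q+1)/(q+2)}$ with probability greater than $\delta$. It has $\|L\|_q\le2$ and satisfies the two-sided margin condition of [1] with $\kappa=1$ at every $h\in\mathbb R$, with constants independent of $n$.

### 3.2 An Adaptive Estimator

Let $K$ be the least odd integer with $K\ge30\log(1/\delta)$. Split the data into three groups of $K$ blocks, each of size $m=\lfloor n/(3K)\rfloor$.

1. On each block of the first group, minimize $\hat\Phi$ jointly in $(h,\theta)$. Let $\hat\theta$ be the median of the resulting thresholds.
2. On block $i$ of the second group, compute $h_i=\arg\min_h\hat\Phi(h,\hat\theta)$.
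3. Let $S_{ij}$ be the median of $\hat\Phi(h_i,\hat\theta)-\hat\Phi(h_j,\hat\theta)$ over the third group. Output the candidate $\hat h=h_i$ minimizing $\max_jS_{ij}$.

The procedure solves $2K$ convex programs and does not use $q,G,s$ or $W$.

**Theorem 3.3 (Matching upper bound).** Under Assumptions 2.1 and 2.2, if $t\le c$, then with probability at least $1-\delta$,
$$R(\hat h)-R(h^*)\le C_s(r+\Pi).$$
If $\theta^*$ replaces $\hat\theta$, the bound is $Cr$ under Assumption 2.1 alone.

**Discussion.** The proof shows that $\hat h$ is optimal, up to $Cr$, for a tail whose mass is wrong by a relative amount $O(\sqrt t)$. An interpolation inequality then bounds the cost of this error. For $q=1+\lambda\le2$, the regime of [1], the two theorems match in all of $n,\alpha,\delta,G,\mu,W$. For $q>2$, they differ only in the power of $\alpha$ in the first term.

### 3.3 The Minimax Exponent

**Corollary 3.4.** Fix all parameters except $n$. The minimax excess risk, in the worst case over problems satisfying Assumptions 2.1 and 2.2, is of order $n^{-\gamma}$, where
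$$\gamma=\min\Big\{2-\frac2q,\ \max\Big\{1-\frac1q,\ \frac{sq+1}{sq+2}\Big\}\Big\}.$$
The minimax error $\|\hat h-h^*\|$ is of order $n^{-\gamma/2}$. If $\theta^*$ is revealed, $\gamma$ is replaced by $\min\{1,2-2/q\}$.

*Proof.* The two terms defining $\Pi$ cross at $v\asymp t^{q/(2sq+4)}$. If $s\ge1-2/q$, this point lies in $[\sqrt t,1]$ up to constants, and $\Pi\asymp t^{(sq+1)/(sq+2)}$. Otherwise the maximum is at $v=\sqrt t$ for small $t$, and $\Pi\asymp t^{1-1/q}$. Apply Theorems 3.1 and 3.3 and (1). ∎

With $q=1+\lambda$, some values of $\gamma$ are:

| | $\lambda=1/2$ | $\lambda=3/4$ | $\lambda=1$ |
|---|---|---|---|
| Rate in [1], without curvature | 1/3 | 3/7 | 1/2 |
| Moments only ($s=0$) | 1/2 | 1/2 | 1/2 |
| Margin $\kappa=2$ | 7/11 | 15/23 | 2/3 |
| Margin $\kappa=1$ | 2/3 | 11/15 | 3/4 |
| Smooth quantiles ($s=2$) | 2/3 | 9/11 | 5/6 |
| Threshold revealed | 2/3 | 6/7 | 1 |

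**Takeaway:** *With finite variance alone, strong convexity does not improve the exponent in [1]. A quantile margin raises it to $(\kappa+2)/(2\kappa+2)$ and no further. Revealing the threshold raises it to $1$.*

These are minimax statements, and the hard distributions depend on $n$. They are consistent with root-$n$ limit theorems at a fixed regular distribution. The derivative of VaR in $h$ is the conditional mean of the gradient at the threshold [16], and an unconditional moment bound does not control it.

## 4 The Optimal Uniform Bahadur–Kiefer Remainder

We now turn from decisions to values. Let $\mu=0$ and let $\mathcal H$ be any countable class of integrable losses for which the sets $\{f_h>\theta\}$ have VC dimension at most $d$. As in [1], assume $P(f_h>V_h(0))=\alpha$. For an estimator $\tilde R$ of the function $R$, define
$$\mathrm{Rem}(\tilde R)=\sup_h\Big|\tilde R(h)-R(h)-\frac1\alpha(P_n-P)(f_h-V_h(0))_+\Big|.$$

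**Theorem 4.1.** Let $s=1/\kappa\in(0,1]$ and $d\ge C$, and suppose $\zeta:=\sqrt{d\log(1/\alpha)/(\alpha n)}\le c$.

(i) Under Assumption 2.2, empirical CVaR satisfies $\mathrm{Rem}(\hat R)\le CW\zeta^{1+s}$ with probability at least $9/10$.

(ii) There is a class as above with the following property. For every estimator $\tilde R$, some distribution with two-sided regularity gives $\mathrm{Rem}(\tilde R)\ge c_sW\zeta^{1+s}$ with probability at least $2/5$.

**Discussion.** In this normalization, Theorem 3.8 of [1] gives $W\big(d\log n/(\alpha^2n)\big)^{(1+s)/2}$. The factor $\alpha^{-1}\log n$ inside the power can thus be replaced by $\log(1/\alpha)$, and by nothing smaller. For $q\le2$ and fixed $d$, the remainder $n^{-(1+s)/2}$ is polynomially smaller than $\Pi$. The expansion hides $\Pi$ in its linear term, through the dependence of $V_h(0)$ on $h$.

## 5 Conclusion

The endogenous threshold has an information-theoretic cost, set jointly by the tails of the gradient and the regularity of the loss quantiles. It can give a one-parameter strongly convex problem a nonparametric rate. Two questions remain open. We do not know whether plain empirical CVaR minimization attains this rate at constant confidence. Also, the optimizers in Theorem 3.1 lie at or near the boundary of $\mathcal H$. Proposition 3.2 removes this feature for $s=1$, but unconstrained problems may admit faster rates when $s>1$.

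# Appendix

## A Justification of Assumptions

The quantiles of $\ell(h,Z)$ and $f_h(Z)$ differ by a constant, so Assumption 2.2 can be checked for either. If $\ell\ge0$ and $\mathbb E\ell^{1+\lambda}\le M$, Markov's inequality places the relevant quantiles in $[0,(2M/\alpha)^{1/(1+\lambda)}]$. This gives $s=0$.

The margin condition of [1] (Assumption 3.6 there) concerns the intervals of length $y\le u_0$ on either side of the threshold. Each must have mass between $c_-y^\kappa$ and $c_+y^\kappa$. Inverting the lower bound gives $|V_h(u)-V_h(0)|\le(\alpha|u|/c_-)^{1/\kappa}$ for small $|u|$, and the moment bound covers the remaining $|u|\le1/2$. Conversely, inverting two-sided regularity of order $1/\kappa$ gives the margin condition with $c_\pm\asymp_\kappa\alpha W^{-\kappa}$ and $u_0\asymp_\kappa W$.

The losses (2) have finite pseudo-dimension. With the other parameters fixed and $n$ large, the optimizers constructed below lie in $[0,1]$, where $\|\ell(h,Z)\|_q\le C(W+G+\mu)$. Restricted to this interval, our instances also satisfy the uniform moment assumption of [1].

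## B Lower Bounds

### B.1 Common ingredients

**Testing.** Every test between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ errs under one of them with probability at least $\frac14e^{-n\mathrm{KL}(P_+\|P_-)}$ [13, Theorem 2.2]. If $\mathrm{KL}(P_+\|P_-)\le\alpha t/5$, this probability is at least $\delta^{1/5}/4>\delta$. If the two optimizers are at distance $\rho$, then under one of the laws
$$\tfrac\mu2|\hat h-h^*|^2\ge\mu\rho^2/8\quad\text{with probability greater than }\delta.\tag{3}$$

**Shifting the tail mass.** Let $0<\epsilon\le1/10$ and let $X$ be uniform on $[-1,1]$. Under $P_\pm$, an observation is *marked* with probability $\pi_\pm=2\alpha/(1\pm\epsilon)\le3\alpha$. A marked observation is a function of $X$, and an unmarked one is a fixed point. The function and the point are the same under both laws. Since $2\alpha\le\pi_-\le5/9$,
$$\mathrm{KL}(P_+\|P_-)\le\frac{(\pi_--\pi_+)^2}{\pi_-(1-\pi_-)}\le20\alpha\epsilon^2.\tag{4}$$
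Suppose a loss equals $y(X)$ on marked observations and $0$ otherwise, where $y\ge0$ is nonincreasing. Marked observations with $X\le x$ have mass $\alpha(1+x)/(1\pm\epsilon)$. Hence
$$\mathrm{CVaR}_\alpha=\frac1{1\pm\epsilon}\int_{-1}^{\pm\epsilon}y(x)\,dx,\qquad\mathrm{VaR}_{\alpha(1+u)}=y\big(\pm\epsilon+(1\pm\epsilon)u\big).\tag{5}$$
The second identity holds for continuous $y$ and $|u|\le1/2$.

**A profile.** Let $w=c_sW$ and $0<v\le1$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Put $\psi(x)=\mathrm{sgn}(x)|x|^s$ for $0<s<1$, and $\psi=0$ for $s=0$. Define
$$b(x)=\begin{cases}w\,[4-\psi(x-\epsilon)-\psi(x+\epsilon)-v^s\,\mathrm{clip}(x/v)],&s<1,\\ w\,(4-x),&s\ge1.\end{cases}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-\frac12,\frac12]$, with $\chi=1$ on $[-\frac1{10},\frac1{10}]$ and $|\chi'|\le3$.

**Lemma B.1.** Let $y(x)=b(x)+a_0+a_1\chi(x/v)$, with $a_0\ge0$ and $0\le a_1\le wv^s/6$. Then $y$ is positive, continuous and nonincreasing on $[-1,1]$. If $c_s$ is small enough, the quantile functions in (5) satisfy Assumption 2.2, two-sidedly when $0<s\le1$. This also holds for $\epsilon=0$.

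*Proof.* We have $b\ge0.8w$. On $[-v,v]$, $b$ decreases at rate at least $wv^{s-1}$, while the bump has slope at most half that size. This proves monotonicity.

Let $k=\max\{\lceil s\rceil-1,0\}$, so that $k\le s\le k+1$. At any base point and increment $x$, the degree-$k$ Taylor remainder of $\chi$ is at most $C_s\min\{|x|^k,|x|^{k+1}\}\le C_s|x|^s$. By scaling, $v^s\chi(\cdot/v)$ satisfies the same final bound. When $s<1$, so do $v^s\mathrm{clip}(\cdot/v)$ and $\psi$. The linear term is Lipschitz, which suffices for $s=1$, and it is absorbed into the polynomial for $s>1$. The total error is at most $C_sw|u|^s\le W|u|^s$.

For $0<s<1$, the cusp at $\pm\epsilon$ gives the reverse inequality, since the rest of $y$ is nonincreasing. For $s=1$, use $y'\le-w/2$. ∎

### B.2 Proof of Theorem 3.1

**The term $\Pi$.** Fix $v\in[\sqrt t,1]$ and set
$$\epsilon=\frac{\sqrt t}{10},\qquad A^2=\min\Big\{\frac{G^2(\alpha v)^{-2/q}}{36},\ \frac{\mu wv^s}{18\epsilon}\Big\}.$$
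Let $\beta=\int_{-1}^0\chi(x/v)\,dx\in[v/10,v/2]$. Since $\epsilon\le v/10$,
$$k_\pm:=\frac A{1\pm\epsilon}\int_{-1}^{\pm\epsilon}\chi(x/v)\,dx=A\,\frac{\beta\pm\epsilon}{1\pm\epsilon}.$$
Thus $0\le k_-\le Av$, and
$$\rho:=\frac{k_+-k_-}\mu=\frac{2A\epsilon(1-\beta)}{\mu(1-\epsilon^2)}\in\Big[\frac{A\epsilon}\mu,\frac{3A\epsilon}\mu\Big].$$
Let marked observations be $Z=(b(X),\,k_-,\,A\chi(X/v),\,\rho)$, and let unmarked ones be $0$.

With $L=z_2+z_3$, we have
$$\|L\|_q\le Av(3\alpha)^{1/q}+A(3\alpha v)^{1/q}\le6A(\alpha v)^{1/q}\le G.$$
For every $h\ge0$, the marked loss has the form in Lemma B.1, with $a_0=k_-h$ and
$$a_1=A(\rho-h)_+\le3A^2\epsilon/\mu\le wv^s/6.$$
Both assumptions therefore hold. By (5),
$$R_\pm(h)=\tfrac\mu2h^2+k_-h+k_\pm(\rho-h)_++\text{const}.$$
The minimizer is $0$ under $P_-$ and $\rho$ under $P_+$. By (4), the bound (3) applies, and
$$\mu\rho^2\ge A^2\epsilon^2/\mu\ge c_s\min\{\Gamma tv^{-2/q},W\sqrt t\,v^s\}.$$
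Choose $v$ to maximize the right side.

**The term $r_0$.** This is the usual rare-gradient construction. Use $b$ with $\epsilon=0$ and $v=1$, and mark observations with probability $2\alpha$. Let $\nu=t$ if $q\le2$, and $\nu=1/4$ otherwise. Put
$$\eta=\tfrac15\sqrt{t/\nu},\qquad\beta_\pm=\tfrac12(1\pm\eta),\qquad A=\tfrac12G(\alpha\nu)^{-1/q},\qquad\rho=A\nu\eta/\mu.$$
A marked observation with $X\le-1+\nu$ is $(b(X),A\beta_-,AI,\rho)$, where $I$ is an independent Bernoulli$(\beta_\pm)$ variable. Other marked observations are $(b(X),0,0,0)$, and unmarked ones are $0$.

The first group has mass $\alpha\nu$, so $\|L\|_q\le G$ and
$$\mathrm{KL}(P_+\|P_-)\le4\alpha\nu\eta^2/(1-\eta^2)\le\alpha t/6.$$
This group always has the largest losses. Hence $V_h(u)=b(u)$ for $|u|\le1/2$. In particular, Lemma B.1 applies, and $\theta^*$ is the same under both laws.

The risks have the same form as before, now with $k_\pm=A\nu\beta_\pm$. So (3) applies with $\mu\rho^2=\Gamma t\nu^{1-2/q}/100\ge r_0/400$. Taking the larger of the two lower bounds proves the theorem. ∎

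### B.3 Proof of Proposition 3.2

Let $\epsilon=\sqrt t/10$, $v=\epsilon^{q/(q+2)}$ and $A=v^{-1/q}$, so that $A^2\epsilon=v$. For large $n$ we have $10\epsilon\le v\le1/20$. Use the marking probabilities $\pi_\pm$. Let $Y_h=0$ on unmarked observations, and on marked ones let
$$Y_h=\begin{cases}3-X+Ah,&|X|\le v,\\3-X-2v\,\mathrm{sgn}X,&|X|>v.\end{cases}$$
The loss $f_h=Y_h-Avh$ is affine in $h$, with $\|L\|_q\le2$.

For $|Ah|\le2v$, the marked value of $Y_h$ is positive and nonincreasing in $X$. On this range, (5) gives
$$R_\pm(h)=\tfrac12h^2\pm A\epsilon\frac{1-v}{1\pm\epsilon}\,h+\text{const}.$$
The two stationary points have opposite signs and moduli in $[A\epsilon/2,\,1.2A\epsilon]$. They are interior to the range, so they are global minimizers by convexity. Now (1), (3) and (4) give excess risk at least $A^2\epsilon^2/8\ge c\,t^{(q+1)/(q+2)}$.

It remains to check the margin at an arbitrary $h$. Apart from its atom at $-3$, the variable $Y_h-3$ has density
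$$\tfrac{\pi_\pm}2\big(\mathbf 1\{3v<|y|\le1+2v\}+\mathbf 1\{|y-Ah|\le v\}\big).$$
Its upper $\alpha$-quantile $\theta$ solves
$$v\,\mathrm{clip}\big((Ah-\theta)/v\big)-\mathrm{sgn}(\theta)(|\theta|-3v)_+=\pm\epsilon.$$
Hence $|\theta|\le5v$, and either $|Ah-\theta|\le v/2$ or $|\theta|\ge3.4v$. In both cases the density is at least $\pi_\pm/2$ within distance $0.4v$ of $\theta$. It is also at least $\pi_\pm/2$ on $[-1,1]\setminus[-3v,3v]$.

An interval of length $y\le1/2$ with endpoint $\theta$ therefore has mass at most $\pi_\pm y$, and at least
$$\tfrac{\pi_\pm}2\max\{\min(y,0.4v),\,y-6v\}\ge\pi_\pm y/32.\qquad∎$$

## C Proof of Theorem 3.3

Let $g(\theta)=\min_h\Phi(h,\theta)$, attained at $h_\theta$. On a block with empirical measure $P_m$, define $\hat g$ and $\hat h_\theta$ in the same way. Both $g$ and $\hat g$ are finite and convex. For $|u|\le1/2$, Jensen's inequality shows that $\Phi(h,\theta)+u\theta$ is coercive, so the minima below exist.

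Put $\sigma=Gm^{1/p-1}/\alpha$ and $r_m=\sigma^2/\mu\le Cr$. Symmetrization and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ give
$$\mathbb E|(P_m-P)Y|\le2m^{1/p-1}\|Y\|_p.\tag{6}$$
We also use the following consequence of Hoeffding's inequality. If each of $K$ independent variables lies in a given interval with probability at least $0.9$, their median lies outside it with probability at most $e^{-0.32K}$.

### C.1 A fixed threshold

**Lemma C.1.** Let $C_0=40100$. For fixed $\theta$, with probability at least $49/50$,
$$[\Phi(\hat h_\theta,\theta)-g(\theta)]+[\hat\Phi(h_\theta,\theta)-\hat g(\theta)]\le C_0r_m.$$
Both brackets are nonnegative.

*Proof.* We truncate in the analysis only. Let $B=G(100m)^{1/p}$ and $L_B=L\mathbf 1\{L\le B\}$. Then
$$P(L>B)\le\frac1{100m},\qquad PL_B^2\le100G^2m^{2/p-1},\qquad\frac1\alpha P(L-L_B)\le\sigma.$$
Let $\phi_h=\alpha^{-1}(f_h-\theta)_+\mathbf 1\{L\le B\}$, and let $\tilde h$ minimize $\tilde\Phi(h)=\frac\mu2\|h\|^2+\theta+P_m\phi_h$. Define
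$$U=[\Phi(\tilde h,\theta)-g(\theta)]+[\tilde\Phi(h_\theta)-\tilde\Phi(\tilde h)].$$
The variables $\tilde h$ and $U$ are bounded. Strong convexity gives $U\ge\mu\|\tilde h-h_\theta\|^2$. Therefore
$$U\le(P-P_m)(\phi_{\tilde h}-\phi_{h_\theta})+\sigma\|\tilde h-h_\theta\|\le(P-P_m)(\phi_{\tilde h}-\phi_{h_\theta})+\frac{r_m+U}2.$$

Replace $Z_1$ by an independent copy $Z_1'$, and call the new minimizer $\tilde h'$. Strong convexity gives $\|\tilde h-\tilde h'\|\le(L_B(Z_1)+L_B(Z_1'))/(\mu\alpha m)$. By exchangeability,
$$\mathbb E(P-P_m)\phi_{\tilde h}=\mathbb E[\phi_{\tilde h'}(Z_1)-\phi_{\tilde h}(Z_1)]\le\frac{2PL_B^2}{\mu\alpha^2m}\le200r_m.$$
Hence $\mathbb EU\le401r_m$. With probability at least $0.99$, no observation is truncated, and then $U$ is the quantity in the lemma. Markov's inequality finishes the proof. ∎

**Lemma C.2.** If steps 2 and 3 use a fixed threshold $\theta$, then $\Phi(\hat h,\theta)\le g(\theta)+Cr_m$ with probability at least $1-2K^2e^{-0.32K}$.

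*Proof.* Put $e_i=\Phi(h_i,\theta)-g(\theta)$. By Lemma C.1, some index $i_0$ has $e_{i_0}\le C_0r_m$, except with probability $50^{-K}$.

Condition on the candidates. Strong convexity gives $\|h_i-h_j\|\le\sqrt{2/\mu}\,(\sqrt{e_i}+\sqrt{e_j})$. Apply (6), Markov's inequality and the median bound. Except with probability $K^2e^{-0.32K}$, all pairs satisfy
$$|S_{ij}-(e_i-e_j)|\le20\sigma\|h_i-h_j\|\le\tfrac12(e_i+e_j)+800r_m.$$
The selected index $i$ then satisfies
$$\tfrac12e_i-\tfrac32e_{i_0}-800r_m\le S_{ii_0}\le\max_jS_{i_0j}\le\tfrac32e_{i_0}+800r_m.\qquad∎$$

Our choice of $K$ gives $3K^2e^{-0.32K}\le\delta$. Since $g(\theta^*)=R(h^*)$, Lemma C.2 proves the claim for a revealed threshold.

### C.2 The estimated threshold is nearly optimal for a nearby tail mass

Let $C_1=10^6$, $D=C_1r_m$ and $\xi=C_1(\alpha m)^{-1/2}$. For $t\le c$, we have $\sqrt t\le\xi\le C\sqrt t\le1/2$.

**Lemma C.3.** With probability at least $1-e^{-0.32K}$, there is $u\in[-\xi,\xi]$ such that
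$$g(\hat\theta)+u\hat\theta\le\min_\theta\{g(\theta)+u\theta\}+D.\tag{7}$$

*Proof.* Let $\theta_u$ minimize $g(\theta)+u\theta$, so that $\theta_\xi\le\theta_{-\xi}$. Choose $\tau_-<\theta_\xi$ and $\tau_+>\theta_{-\xi}$ with
$$g(\tau_-)=g(\theta_\xi)+D,\qquad g(\tau_+)=g(\theta_{-\xi})+D.$$
Every point of $[\tau_-,\tau_+]$ satisfies (7) for some $u$. On $[\tau_-,\theta_\xi]$ take $u=\xi$, and on $[\theta_{-\xi},\tau_+]$ take $u=-\xi$. Between these intervals, take minus a subgradient of $g$. It therefore suffices to show that one block's threshold lies in $[\tau_-,\tau_+]$ with probability at least $0.9$.

Let $(\tau,u)$ be $(\tau_-,\xi)$ or $(\tau_+,-\xi)$, and put $\tau'=\theta_u$. The pair $(h_{\tau'},\tau')$ minimizes $\Phi(h,\theta)+u\theta$. This function remains jointly convex after subtracting $\frac\mu2\|h\|^2$. Since $u(\tau-\tau')=-\xi|\tau-\tau'|$, we obtain
$$\tfrac\mu2\|h_\tau-h_{\tau'}\|^2+\xi|\tau-\tau'|\le D.\tag{8}$$

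Write $\{\tau,\tau'\}=\{a,a'\}$ with $a<a'$, and define
$$Y_1=\frac{(f_{h_a}-a)_+-(f_{h_a}-a')_+}\alpha,\qquad Y_2=\frac{(f_{h_a}-a')_+-(f_{h_{a'}}-a')_+}\alpha.$$
By (8), $0\le Y_1\le D/(\alpha\xi)$. Also,
$$PY_1=\Phi(h_a,a)-\Phi(h_a,a')+a'-a\le g(a)-g(a')+a'-a\le2D/\xi.$$
Thus $PY_1^2\le2D^2/(\alpha\xi^2)$, and $\mathbb E|(P_m-P)Y_1|\le\sqrt2D/C_1$. By (6) and (8),
$$\mathbb E|(P_m-P)Y_2|\le2\sigma\sqrt{2D/\mu}=D\sqrt{8/C_1}.$$
These two bounds sum to less than $D/100$. By Markov's inequality and Lemma C.1, with probability at least $24/25$,
$$\begin{aligned}\hat g(\tau)-\hat g(\tau')&\ge\hat\Phi(h_\tau,\tau)-C_0r_m-\hat\Phi(h_{\tau'},\tau')\\&\ge D-C_0r_m-|(P_m-P)(Y_1+Y_2)|>0.\end{aligned}$$
When this holds at both endpoints, convexity confines every minimizer of $\hat g$ to $[\tau_-,\tau_+]$. This event has probability at least $23/25$. ∎

### C.3 The cost of a wrong tail mass

By Section 2.1, for $|u|\le1/2$,
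$$J_u(h):=\min_\theta\{\Phi(h,\theta)+u\theta\}=R(h)+\int_0^uV_h(x)\,dx.$$
Apply Lemma C.3, and then Lemma C.2 conditionally on $\hat\theta$. With probability at least $1-\delta$, some $|u|\le\xi$ satisfies
$$J_u(\hat h)\le\Phi(\hat h,\hat\theta)+u\hat\theta\le\min_hJ_u(h)+Cr.$$
Write $\Delta=R(\hat h)-R(h^*)$ and $H=V_{h^*}-V_{\hat h}$. Comparing with $J_u(h^*)$ gives
$$\Delta\le Cr+\int_0^uH(x)\,dx.\tag{9}$$
The quantile coupling minimizes $L^q$ distance between two laws on the line. Together with (1), this gives
$$\|H\|_{L^q(-1/2,1/2)}\le\alpha^{-1/q}\|f_{h^*}-f_{\hat h}\|_{L^q(P)}\le\sqrt{2\Gamma\Delta}.\tag{10}$$
Hölder's inequality in (9) now yields $\Delta\le Cr+\xi^{1-1/q}\sqrt{2\Gamma\Delta}$. Hence
$$\Delta\le C(r+\Gamma t^{1-1/q}).\tag{11}$$

Next let $v\in[\xi,1/2]$ and $T=T_{h^*}-T_{\hat h}$. On $[-v,v]$ we have $|H-T|\le2Wv^s$. Equivalence of norms on polynomials of bounded degree gives, after rescaling,
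$$\sup_{[-v,v]}|T|\le\frac{C_s}{2v}\int_{-v}^v|T|.$$
Combining these facts with (10) and Hölder's inequality,
$$\sup_{[-v,v]}|H|\le C_s\big(Wv^s+v^{-1/q}\sqrt{\Gamma\Delta}\big).$$
Substitute this into (9) and absorb $\Delta/2$ into the left side:
$$\Delta\le C_s\big(r+\Gamma tv^{-2/q}+W\sqrt t\,v^s\big).\tag{12}$$
Every $v\in[\sqrt t,1]$ is within a constant factor of a point of $[\xi,1/2]$, so (12) holds on this larger range.

Let $a(v)=\Gamma tv^{-2/q}$, which is decreasing, and $a'(v)=W\sqrt t\,v^s$, which is nondecreasing. There are three cases.

- If $a(\sqrt t)\le a'(\sqrt t)$, then $\Gamma t^{1-1/q}\le\Pi$, and (11) suffices.
- If $a(1)\ge a'(1)$, use (12) at $v=1$ together with $\Gamma t\le r$.
- Otherwise the functions cross in $[\sqrt t,1]$. Use (12) at the crossing, where both equal $\Pi$.

In every case $\Delta\le C_s(r+\Pi)$. ∎

## D Proof of Theorem 4.1

Observe that $\mathrm{Rem}(\tilde R)=\sup_h|\tilde R(h)-\hat\Phi(h,V_h(0))|$.

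**Part (i).** We use the relative approximation theorem [14, 15]. Let a class of sets have VC dimension at most $d$, let $\xi\in(0,1)$, and suppose $n\ge Cd\log(1/\alpha)/(\alpha\xi^2)$. Then, with probability at least $9/10$, every set $E$ in the class satisfies
$$|P_n(E)-P(E)|\le\xi\max\{P(E),\alpha\}.$$

Take $\xi=C\zeta\le1/4$. On this event, $P_n(f_h>V_h(-2\xi))\le\alpha$. For every $\theta<V_h(2\xi)$, we also have $P_n(f_h>\theta)>(1-\xi)(1+2\xi)\alpha\ge\alpha$. The empirical VaR is therefore within $W(2\xi)^s$ of $V_h(0)$.

At $V_h(0)$, the convex function $\hat\Phi(h,\cdot)$ has right derivative $1-P_n(f_h>V_h(0))/\alpha\in[-\xi,\xi]$. Consequently,
$$0\le\hat\Phi(h,V_h(0))-\hat R(h)\le\xi W(2\xi)^s.$$

**Part (ii).** *The class.* Put $\epsilon=\zeta/30$, and use $\pi_\pm$ and $b$ from Appendix B.1 with $v=1$. Let $\mathbb F$ be a field whose size $F$ is a power of two in $(1/(4\alpha),1/(2\alpha)]$. Let $\mathcal H$ consist of the linear hyperplanes of $\mathbb F^{d-1}$. Since $F^3\ge1/\alpha$, their number $N\ge F^{d-2}$ satisfies $\log N\ge\frac d6\log(1/\alpha)$.

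Under $P_0$, let $Z=(\omega,X,I)$ have independent coordinates. Here $\omega$ is uniform on $\mathbb F^{d-1}$, $X$ is uniform on $[-1,1]$, and $I$ is Bernoulli$(\pi_+F)$. Define
$$f_h(Z)=b(X)\,I\,\mathbf 1\{\omega\in h\}.$$

To bound the VC dimension, take a shattered set and a point $z_0$ in it with the smallest $b(X)I$. For each other point $z_i$, some set $\{f_h>\theta\}$ omits only $z_i$. This set contains $z_0$, so the omission is due to the hyperplane. The vectors $\omega_i$, $i\ne0$, are thus linearly independent, and the shattered set has at most $d$ points.

*The alternatives.* Put $\eta=2\epsilon/(1-\epsilon)$ and
$$\frac{dP_h}{dP_0}=1+\eta\,\frac{F\,\mathbf 1\{\omega\in h\}-1}{F-1}.$$
Under $P_0$, membership in two distinct hyperplanes is independent. Under $P_h$, the loss $f_h$ is therefore nonzero with probability $\pi_-$, and every other loss is nonzero with probability $\pi_+$. Lemma B.1 gives two-sided regularity. The corresponding thresholds are $\theta_\pm=b(\pm\epsilon)$, and $\Lambda:=\theta_--\theta_+\ge w\epsilon^s$.

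The density perturbations are orthogonal in $L^2(P_0)$, with squared norm $\eta^2/(F-1)\le72\alpha\epsilon^2$. So the mixture $N^{-1}\sum_hP_h^{\otimes n}$ has chi-squared divergence from $P_0^{\otimes n}$ at most
$$e^{72n\alpha\epsilon^2}/N\le e^{-0.08\,d\log(1/\alpha)}\le1/100.$$
The two error probabilities of any test between these laws sum to at least $19/20$.

*Reduction to testing.* Define the observable quantity
$$D_h=\hat\Phi(h,\theta_+)-\hat\Phi(h,\theta_-)=\int_{\theta_+}^{\theta_-}\Big(\frac{P_n(f_h>y)}\alpha-1\Big)dy.$$
Under $P_h$, the integrand at $y=b(x)$ has mean $(x+\epsilon)/(1-\epsilon)$. This is nonnegative throughout the range, and at least $\epsilon$ for $y\le b(0)=(\theta_++\theta_-)/2$. Hence $\mathbb ED_h\ge\epsilon\Lambda/2$. Also $\mathrm{Var}(D_h)\le3\Lambda^2/(\alpha n)$. For $d\ge C$, Chebyshev's inequality gives
$$\mathbb P(D_h<\epsilon\Lambda/4)\le48/(\alpha n\epsilon^2)\le1/20.$$

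Reject $P_0$ if some $h$ satisfies both $D_h\ge\epsilon\Lambda/4$ and $|\tilde R(h)-\hat\Phi(h,\theta_-)|<\epsilon\Lambda/8$. Under $P_0$, rejection forces $\mathrm{Rem}(\tilde R)\ge\epsilon\Lambda/8$. Under $P_h$, acceptance forces either the same inequality or $D_h<\epsilon\Lambda/4$.

Under one of these distributions, therefore,
$$\mathrm{Rem}(\tilde R)\ge\epsilon\Lambda/8\ge c_sW\zeta^{1+s}$$
with probability at least $\frac12\big(\frac{19}{20}-\frac1{20}\big)>\frac25$. ∎
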